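\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\begin{document}

\title{\LARGE\bf Active Diagnosis with Intermittent Sensor Faults:
Polylogarithmic Budget Overhead for Independent Regular Sensors and
Hardness for Common-Cause Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a discrete state by active sensing when binary
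sensors can be inverted or stuck, and these faults come and go. First, we
suppose that each sensor redraws its mode at its own arbitrary known rate,
independently of the state and of the other sensors. We also assume
regularity: the nonzero mode probabilities, and the advantage of a reading
over a coin toss, are at least a constant. For fixed $\epsilon>0$, we give a
polynomial-time policy that takes $O(k\log^2|\X|)$ actions, where $\X$ is the
state set, and comes within an additive $\epsilon$ of the best $k$-action
policy for every decision reward in $[0,1]$. The bound depends neither on the
number of sensors nor on the rates. Reading noise costs one more logarithmic
factor. Next, we show that intermittent faults with a common cause are
intractable. If a listed joint mode is redrawn at a single rate, it is NP-hard
to tell whether $k$ actions suffice or $k^{2-\eta}$ actions are nearly
useless, for every fixed $\eta>0$. If the joint mode follows a stationary
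reversible Markov chain, the same holds with $2^{k^{1/2-\eta}}$ actions.
\end{abstract}

\section{Introduction}

The condition of a cyber-physical system often has to be inferred by
reconfiguring it and reading a fixed set of sensors. Choosing these actions
adaptively under a budget is the problem of active diagnosis. Since sensors
can fail, a useful policy must cope with wrong readings. The existing
approximation guarantees mostly treat two extremes: faults that never change,
and errors that are drawn afresh at every reading. A loose connector or an
overheated component lies between them, since it fails for a while and then
recovers. This paper asks when near-optimal diagnosis remains possible under
such \emph{intermittent} faults.

\emph{Literature Review.} With healthy sensors, adaptive submodularity
\cite{golovin2011} justifies greedy diagnosis, and it was applied to aircraft
electrical systems in \cite{maillet2013}. Yong, Gao and Ozay \cite{yong2017}
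added persistent inverted and stuck sensors. They proposed a guarantee that
degrades with the number $|\Q|$ of joint fault modes, which is exponential in
the number $m$ of sensors. A counterexample to their bound on the weak
adaptive submodularity factor was later given in \cite[App.~G.2]{fujii2019}.
The paper \cite{yong2017} left open the general problem in which faults and
noise may or may not persist, and the sequel \cite{yong2018} combined
persistent faults with memoryless noise.

Exact identification under persistent faults is a case of group-based active
learning \cite{golovin2010,bellala2012}. It has an
$O(\log(|\X||\Q|))$-approximation \cite{cicalese2014}, which here means a
factor $O(m+\log|\X|)$ and an enumeration of all joint modes. Guarantees for
noise that is independent across tests appear in
\cite{chen2015,chen2017,jia2024,gan2021}. They do not cover a fault that is
shared by all readings of one sensor. For Markovian observations, optimal
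policies are known asymptotically, as the error probability tends to zero
\cite{nitinawarat2015}. On the negative side, general partially observable
control \cite{lusena2001} and observation selection in graphical models
\cite{krause2009} are intractable. To our knowledge, no approximation
guarantee against the optimal budgeted policy has been published for
intermittent sensor faults.

\emph{Contributions.} First, we consider binary sensors that redraw their
modes independently of each other and of the state, at arbitrary known rates.
Persistent, intermittent and memoryless sensors may be mixed in one system.
Under a regularity condition with constant $\gamma$
(Definition~\ref{def:regular}), Theorem~\ref{thm:main} gives a polynomial-time
policy that is within an additive $\epsilon$ of the best $k$-action policy and
takes $O(k\gamma^{-6}\epsilon^{-4}\log^2|\X|)$ actions. Neither $m$ nor the
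rates appear in this bound. Reading noise on top of the faults costs a further
logarithmic factor. Our objective is the expected reward of the final
decision, such as the probability of naming the correct group of states. It is
not the state-elimination reward of \cite{yong2017}.

Then, we show that no such result holds when intermittent faults have a common
cause, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This is so even with two
states, no noise, an explicit list of joint modes, and a stationary fault
process that the actions do not affect. If the joint mode is redrawn at a
single rate, the budget must be nearly squared (Theorem~\ref{thm:redraw}). If
it follows a reversible Markov chain, no polynomial budget suffices
(Theorem~\ref{thm:walk}).

Several ingredients are borrowed. Comparison along majority outcomes is
standard for generalized binary search \cite{dasgupta2004}. Using the entropy
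bound to find a round in which little is learned is a pinning argument, as in
\cite{montanari2008}. Our second reduction amplifies a gap by taking a parity,
in the spirit of \cite{yao1982}.

\section{Motivation: Electrical Systems with Intermittent Sensor Faults}

In the aircraft circuits of \cite{maillet2013,yong2017}, the state records
which components work, an action sets the controllable contactors, and every
sensor reports whether its voltage is proper. Intermittent faults in circuits
and channels are classically modeled by two-state Markov chains
\cite{breuer1973,gilbert1960}.

Such faults defeat the usual remedies for both extremes. Repeating an action
does not remove the error, because a fault may outlast the whole budget.
Learning the joint mode once does not help either, because it keeps changing.
Moreover, a sensor that was found stuck may recover and make a useless action
decisive. The policy below therefore alternates between rechecking the sensors
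and choosing new actions.

\section{Active Diagnosis with Intermittent Faults}

\subsection{Mathematical Preliminaries and Definitions}

A fixed state $x\in\X$, with $|\X|\ge2$, is drawn from a known prior. At each
time $t=1,2,\dots$ we apply an action $v_t\in\V$, with repetitions allowed,
and read $m$ sensors. The correct reading of sensor $j$ is
$\mu_j(v_t,x)\in\{0,1\}$. The sensor has a mode
$q_{j,t}\in\{\mathsf h,\mathsf i,\mathsf 0,\mathsf 1\}$ (healthy, inverted or
stuck), which acts by
\[
\kappa_{\mathsf h}(a)=a,\quad \kappa_{\mathsf i}(a)=1-a,\quad
\kappa_{\mathsf 0}(a)=0,\quad \kappa_{\mathsf 1}(a)=1 .
\]
These are the fault types of \cite{yong2017}. We call $\mathsf h$ and
$\mathsf i$ \emph{responsive}. The observed reading is
$\kappa_{q_{j,t}}(\mu_j(v_t,x))$, flipped independently with probability
$\nu_j<1/2$.

The joint mode $(q_{1,t},\dots,q_{m,t})$ is a stationary Markov chain that is
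independent of $x$ and unaffected by the actions. The table $\mu$ and all
probabilities are given explicitly, the latter as rational numbers.

\begin{defn}[Redraw Chain]
The \emph{redraw chain} with distribution $\rho$ and rate $\lambda\in[0,1]$
starts with a sample from $\rho$. Between consecutive times, it is replaced by
a fresh sample from $\rho$ with probability $\lambda$, and is otherwise
unchanged.
\end{defn}

Rate $0$ gives persistent faults and rate $1$ gives memoryless faults.

\begin{defn}[Independent $\gamma$-Regular Sensors]\label{def:regular}
The modes of the sensors are independent redraw chains with distributions
$\rho_j$ and arbitrary rates $\lambda_j$. For every $j$, each nonzero value of
$\rho_j$ is at least $\gamma>0$, and
\begin{equation}\label{eq:margin}
(1-2\nu_j)\,|\rho_j(\mathsf h)-\rho_j(\mathsf i)|\ge\gamma .
\end{equation}
\end{defn}

The left side of \eqref{eq:margin} is the change in the probability of reading
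$1$ when the correct reading changes.

\begin{defn}[Common-Cause Faults]
A stationary Markov chain on a finite set $\Q$ is given explicitly, together
with the mode of every sensor at each element of $\Q$.
\end{defn}

\subsection{Problem Statement}

A policy $\pi$ chooses each action from the earlier readings, and finally
outputs a decision $d$ from a finite set $\mathcal D$. Given a reward
$f:\X\times\mathcal D\to[0,1]$, let $f_{avg}(\pi)=\EE[f(x,d)]$. Let $\OPT_k$
be the maximum of $f_{avg}$ over policies with at most $k$ actions.
Group-based diagnosis is the case in which $f(x,d)$ indicates that $x$ lies in
group $d$.

\begin{prob}[Active Diagnosis with Intermittent Faults]
Given $k\ge1$ and $\epsilon\in(0,1)$, find an efficiently computable policy
$\pi$ with $f_{avg}(\pi)\ge\OPT_k-\epsilon$ that takes as few actions as
possible.
\end{prob}

\section{Near-Optimal Diagnosis with Independent Regular Sensors}

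\subsection{Problem Setup}\label{sec:setup}

Throughout this section, the sensors are independent and $\gamma$-regular. Set
\begin{gather*}
R=\lceil 10^8\ln|\X|/(\gamma\epsilon)^2\rceil,\qquad s=2kRr,\\
T=\lceil 512\,s/\gamma^2\rceil,\qquad \ell=1+3RT .
\end{gather*}
If all $\nu_j$ are zero, then $r=1$. Otherwise, $r$ is the least odd integer
with $e^{-\gamma^2r/2}\le\xi$, where $\xi=\epsilon/(4m\ell)$, so that
\begin{equation}\label{eq:r}
r=O\big(\gamma^{-2}\ln(mk|\X|/(\gamma\epsilon))\big).
\end{equation}
In the noisy case, we design and analyze the policy for the \emph{adjusted
model}, in which each $\lambda_j$ is replaced by $\max\{\lambda_j,\xi\}$. The
proof of Theorem~\ref{thm:main} accounts for this change. Without noise, the
adjusted model is the original one.

To \emph{probe} an action is to apply it $r$ times in a row. The \emph{result}
at each sensor is the majority reading. To \emph{sweep} a set of actions is to
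probe each of them once. Sensor $j$ is \emph{slow} if $\lambda_jT\le1$, and
\emph{fast} otherwise.

\subsection{Adaptive Greedy Policy}

The policy maintains a set $S$ that contains all actions applied in earlier
rounds, including an arbitrary first action $v_0$. Consider a vector
$z\in\{0,1\}^S$ of readings of sensor $j$. We say that $z$ \emph{fits} $x$ if
some mode $q$ with $\rho_j(q)>0$ satisfies
\begin{equation}\label{eq:fit}
\kappa_q(\mu_j(v',x))=z(v')\quad\text{for all }v'\in S .
\end{equation}
Let $\phi_j(v,x,z)=1$ if some such mode also satisfies
$\kappa_q(\mu_j(v,x))\ne z(v_0)$, and let $\phi_j(v,x,z)=0$ otherwise. Thus
$\phi_j$ tells whether, in state $x$, switching from $v_0$ to $v$ could change
the reading.

\begin{defn}[Separation]
Let $O=(O_j)_{j\le m}$, with $O_j\in\{0,1\}^S$, be the results of a sweep of
$S$. An action $v$ \emph{separates} $x$ and $x'$ given $O$ if there is a
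sensor $j$ such that either
\begin{enumerate}
\item $j$ is fast, and $\mu_j(\cdot,x)$ and $\mu_j(\cdot,x')$ differ somewhere
on $S\cup\{v\}$; or
\item $j$ is slow, $O_j$ fits both states, and
$\phi_j(v,x,O_j)\ne\phi_j(v,x',O_j)$.
\end{enumerate}
\end{defn}

After the first reading, the policy fixes a guess $c_j$ for each
$\mu_j(v_0,x)$. Sensor $j$ is a \emph{suspect} of $x$ if $\mu_j(v',x)\ne c_j$
for all $v'\in S$. An action $v$ \emph{clears} this suspect if
$\mu_j(v,x)=c_j$. For $x,x'$ drawn independently from a distribution $p$,
define
\begin{align*}
G(A,O)&=\PP[\text{some $v\in A$ separates $x,x'$ given $O$}],\\
G'(A)&=\PP[\text{some $v\in A$ clears a suspect of $x$}].
\end{align*}
Both are weighted coverage functions of $A\subseteq\V$. Hence $k$ greedy
choices attain at least a fraction $1-1/e>1/2$ of the maximum over $|A|\le k$
\cite{nemhauser1978}. The policy is given in Algorithm~\ref{alg:main}. To
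\emph{idle} means to apply $v_0$.

\begin{algorithm}[t]
\caption{Adaptive greedy policy with sweeps}\label{alg:main}
\begin{algorithmic}[1]
\State Apply $v_0$ once, and let $\hat x$ be a maximum-likelihood state
\State $c_j\gets\mu_j(v_0,\hat x)$ for all $j$, and $S\gets\{v_0\}$
\For{rounds $i=1,\dots,R$}
\State $p\gets$ the current posterior distribution of $x$
\State Idle for $T$ steps, then sweep $S$ and call the results $O$
\State Choose a set $A$ by $k$ greedy steps on $G(\cdot,O)$
\State Choose a set $A'$ by $k$ greedy steps on $G'$
\State Sweep $S\cup A$, starting with $S$ in a fixed order
\State Idle until $T$ steps after this sweep began, then repeat it
\State Idle until the round has lasted $3T$ steps
\State $S\gets S\cup A\cup A'$
\EndFor
\State \Return a decision with the largest posterior expected reward
\end{algorithmic}
\end{algorithm}

\subsection{Near-Optimality Performance Guarantees}

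Let $\psi_i$ be the history at the start of round $i$, and let
$F(\psi_i)=\max_d\EE[f(x,d)\mid\psi_i]$. Let $P_x$ be the law of all actions
and readings of the round, given $\psi_i$ and $x$. We measure the progress of
the round by
\[
\delta_i=\EE_{x,x'\sim p}\,[\dH(P_x,P_{x'})],\qquad g_i=G'(A'),
\]
where $\dH^2(P,P')=1-\sum_\omega\sqrt{P(\omega)P'(\omega)}$ defines the
Hellinger distance. The following two propositions concern the adjusted model.
They and the theorem are proven in Appendix~\ref{app:positive}.

\begin{prop}[Bounded Total Progress]\label{prop:total}
\[
\sum_{i=1}^R\EE[\delta_i^2]\le2\ln|\X|,\qquad
\sum_{i=1}^R\EE[g_i]\le\frac{2(1+\ln|\X|)}{\gamma^2}.
\]
\end{prop}

\begin{prop}[Comparison with the Optimal Policy]\label{prop:round}
For every round $i$,
\[
\OPT_k\le\EE\big[F(\psi_i)+2000\,\delta_i/\gamma+2g_i\big].
\]
\end{prop}

Proposition~\ref{prop:round} takes the place of a diminishing returns
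property. If a greedy round makes little progress, then no adaptive policy
with $k$ actions can do much better than deciding at once.

\begin{thm}\label{thm:main}
Suppose that the sensors are independent and $\gamma$-regular. For every
prior, every reward with values in $[0,1]$ and all rates $\lambda_j\in[0,1]$,
the policy $\pi$ of Algorithm~\ref{alg:main} satisfies
\[
f_{avg}(\pi)\ge\OPT_k-\epsilon
\]
and takes
\[
\ell=O\!\left(\frac{k\,r\,\ln^2|\X|}{\gamma^6\epsilon^4}\right)
\]
actions, where $r=1$ without reading noise and $r$ satisfies \eqref{eq:r}
otherwise. Its running time is polynomial in the input size, $k$, $1/\gamma$
and $1/\epsilon$.
\end{thm}

\begin{rem}\label{rem:persistent}
The actions of the policy do not depend on the reward. The theorem also covers
a \emph{persistent} common cause with $L$ listed values that alters the
signals before the sensors' own faults act. One adds this cause to the state
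and lets the reward ignore it, which replaces $|\X|$ by $L|\X|$.
\end{rem}

\section{Hardness for Intermittent Common-Cause Faults}

By Remark~\ref{rem:persistent}, a common cause is tractable as long as it does
not change. We now show that this fails once it is intermittent. In this
section, there are two equally likely states and no reading noise, the reward
indicates a correct guess of the state, and $k$ is given in unary. The proofs
are in Appendix~\ref{app:negative}.

\begin{thm}\label{thm:redraw}
Fix $\eta\in(0,1/2)$. For common-cause faults that follow a redraw chain, it
is NP-hard to distinguish between $\OPT_k\ge0.99$ and $\OPT_{k'}\le0.51$,
where $k'=\lfloor k^{2-\eta}\rfloor$.
\end{thm}

\begin{thm}\label{thm:walk}
Fix $\eta\in(0,1/2)$. For common-cause faults that follow a stationary lazy
random walk on a connected undirected graph, it is NP-hard to distinguish
between $\OPT_k\ge0.99$ and $\OPT_{k'}\le0.51$, where
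$k'=\lfloor2^{k^{1/2-\eta}}\rfloor$.
\end{thm}

The success probability of a polynomial-time policy can be estimated by
simulation. This gives the following consequence.

\begin{cor}
Suppose that a randomized polynomial-time policy succeeds with probability at
least $0.6$ whenever $\OPT_k\ge0.99$. If it takes at most $k^{2-\eta}$ actions
on the instances of Theorem~\ref{thm:redraw}, or polynomially many actions on
those of Theorem~\ref{thm:walk}, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{cor}

The sensors in these reductions are not regular. However,
Theorem~\ref{thm:walk} remains true, with other constants and a reducible
reversible chain, when all marginal mode distributions are regular
(Remark~\ref{rem:marginals}).

\section{Examples}

\subsection{The aircraft circuits}

In the experiments of \cite{yong2017}, a fault-prone sensor is inverted with
probability $0.2$ and stuck with probability $0.4$. Such sensors, and sensors
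that are always healthy, are $0.2$-regular. Theorem~\ref{thm:main} therefore
gives a budget of $O(k\epsilon^{-4}\log^2|\X|)$ for any number of these
sensors. The bound is unchanged if each sensor is given its own redraw rate.

\subsection{Faults with onset and recovery}

Suppose that a healthy sensor sticks with probability $\alpha>0$ per step, and
recovers with probability $\beta>0$ per step, where $\alpha+\beta\le1$. This
is a redraw chain of rate $\alpha+\beta$. Without noise, it is regular with
$\gamma=\min\{\alpha,\beta\}/(\alpha+\beta)$. Hence the guarantee depends on
the fraction of time that the sensor is faulty, but not on how long its faults
last.

\section{Conclusions and Future Directions}

For independent regular sensors with redraw dynamics, we showed that a
polylogarithmic budget overhead suffices to come within any fixed additive
error of the optimal policy, whatever the persistence of the faults. We also
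showed that faults which are both shared and intermittent can rule out every
polynomial overhead, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Our constants are large, and we do not know whether the factor $\log^2|\X|$ is
necessary. It also remains open to extend Theorem~\ref{thm:main} to very rare
modes, to state-dependent fault probabilities, and to sensors whose fault
types have different rates.

\appendices

\section{Proofs for Independent Regular Sensors}\label{app:positive}

We use the following standard facts. The distance $\dH$ is a metric, and it
does not increase when part of an observation is discarded. It satisfies
$\dH^2\le\dTV\le\sqrt2\,\dH$ and $2\dH^2\le\mathrm{KL}$, where $\dTV$ is the
total variation distance. For product laws whose factors are at distances
$d_j$, we have $1-\dH^2=\prod_j(1-d_j^2)$, and so
\begin{equation}\label{eq:product}
\tfrac12\min\Big\{1,\sum_jd_j^2\Big\}\le\dH^2\le
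\min\Big\{1,\sum_jd_j^2\Big\}.
\end{equation}

Until the end of the proof of Proposition~\ref{prop:round}, we fix a round,
condition on its initial history, and drop the index $i$. We record three
properties.
\begin{enumerate}
\item[(P1)] Given $x$, the mode processes of the sensors are still
independent. Indeed, each past action is a function of earlier readings, so
the likelihood of the history factors over the sensors.
\item[(P2)] The law of the mode process of sensor $j$ depends on $x$ only
through the restriction of $\mu_j(\cdot,x)$ to $S$, because $S$ contains every
past action.
\item[(P3)] Say that a probe \emph{misfires} at sensor $j$ if noise flips most
of its $r$ readings. This has probability at most $\lambda_j$. Without noise
the probability is zero. Otherwise $\nu_j\le(1-\gamma)/2$, and Hoeffding's
inequality gives the bound $e^{-\gamma^2r/2}\le\xi\le\lambda_j$.
\end{enumerate}
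Every sweep lasts at most $s$ steps. Put $\tau_j=\min\{1,\lambda_jT\}$ and
$\theta_j=1-(1-\lambda_j)^T$, so that $\theta_j\ge\tau_j/2$.

\subsection{What One Round Reveals}

\begin{lem}[Two Probes]\label{lem:two}
Let $\mu_j(v,x)\ne\mu_j(v,x')$, and let two probes of $v$ start $T$ steps
apart. Whatever the laws of the initial mode under $x$ and $x'$, the laws of
the readings of sensor $j$ in these probes satisfy
$\dH^2\ge\gamma^2\tau_j/64$.
\end{lem}

\begin{proof}
Suppose first that $j$ is slow. Let $z_1,z_2$ be the noise-free readings at
the two starting times. Given $z_1$, the event $z_2\ne z_1$ has probability
$\theta_j\alpha$ under $x$, where
$\alpha=\rho_j\{q:\kappa_q(\mu_j(v,x))\ne z_1\}$. It has probability
$\theta_j\alpha'$ under $x'$, where $|\alpha-\alpha'|\ge\gamma$. For either
value of $z_1$, the conditional laws of $z_2$ therefore have squared distance
at least
\[
\tfrac12\theta_j(\sqrt\alpha-\sqrt{\alpha'})^2\ge\gamma^2\tau_j/16 .
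\]
The same bound follows for the laws of $(z_1,z_2)$.

By (P3), the two probe results equal $(z_1,z_2)$ except with probability at
most $2r\lambda_j\le\gamma^2\tau_j/256$. By the triangle inequality, the laws
of the results are at distance at least
$\gamma\sqrt{\tau_j}\,(1/4-2/16)=\gamma\sqrt{\tau_j}/8$.

Now suppose that $j$ is fast. Let $\Delta_1,\Delta_2$ be the differences,
between $x$ and $x'$, of the probabilities of reading $1$ at the two starting
times. Then $\Delta_2=(1-\theta_j)\Delta_1+\theta_j\Delta$, where
$|\Delta|\ge\gamma$ by \eqref{eq:margin}. Since $\theta_j\ge1/2$, one of
$|\Delta_1|,|\Delta_2|$ is at least $\gamma/3$. Thus
$\dH^2\ge\gamma^2/18$.
\end{proof}

Number the steps of the round from $1$. For $t\le k$, define the
\emph{snapshot}
\[
Y_{j,t}=\big(\kappa_{q_{j,t}}(\mu_j(v,x))\big)_{v\in S}.
\]
The \emph{table} $Y=(Y_{j,t})_{j\le m,\,t\le k}$ lists the noise-free readings
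that every action of $S$ would give at each of these times. Let $L_x$ be its
law given $x$. The table cannot be observed, but the next lemma shows that it
distinguishes states little better than the round does.

\begin{lem}[Tables]\label{lem:table}
For all $x,x'$ in the support of $p$,
\[
\dTV(L_x,L_{x'})\le48\,\dH(P_x,P_{x'})/\gamma .
\]
\end{lem}

\begin{proof}
Keep only the readings from the probes of actions of $S$ in the three sweeps.
These probes occur at times fixed by the history. By (P1), the retained
readings are independent across sensors given the state. Let $d_j$ be the
distance between their laws at sensor $j$, and let $e_j$ be the distance
between the laws of $(Y_{j,t})_{t\le k}$.

If $\mu_j(\cdot,x)$ and $\mu_j(\cdot,x')$ agree on $S$, then $e_j=0$ by (P2).
Otherwise, Lemma~\ref{lem:two} applies to the last two sweeps and gives
$\sqrt{\tau_j}\le8d_j/\gamma$. All $k$ snapshots equal $O_j$ unless there is a
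redraw in the first $T+s$ steps or a misfire in the first sweep. This
exception has probability at most $2\tau_j$. Hence
\[
e_j\le d_j+2\sqrt{2\tau_j}\le24\,d_j/\gamma .
\]
Applying \eqref{eq:product} twice gives
$\dH^2(L_x,L_{x'})\le2\,(24/\gamma)^2\,\dH^2(P_x,P_{x'})$, and the claim
follows from $\dTV\le\sqrt2\,\dH$.
\end{proof}

\begin{lem}[Separation]\label{lem:sep}
Let $O$ have its law under the mixture $\bar P=\EE_{x\sim p}[P_x]$, and let
$A=A(O)$ be the greedy set. Then $\EE[G(A,O)]\le11\,\delta/\gamma$.
\end{lem}

\begin{proof}
Keep only $O$ and the readings of the last two sweeps. Fix $x,x'$ and a value
$o$ of $O$ that is possible under both. Suppose that some $v\in A(o)$
separates them through sensor $j$. We claim that, given $O=o$, the two laws of
the last two sweeps have squared distance at least $\gamma^2/64$. If $j$ is
fast, this is Lemma~\ref{lem:two}.

Let $j$ be slow, and write $z=o_j$. By symmetry, assume that
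$\phi_j(v,x,z)=1$ and $\phi_j(v,x',z)=0$. By (P1), it suffices to condition on
$O_j=z$. Let $E$ be the event that sensor $j$ has no redraw and no misfire
from the start of the first sweep to the end of the second. Then
$\PP[E^c]\le4s\lambda_j\le1/2$.

Since $z$ fits both states, in each of them it is produced by a mode of
probability at least $\gamma$. After the $T$ idle steps, this mode is in force
with probability at least $\gamma\theta_j$. So
$\PP[O_j=z]\ge\gamma\lambda_jT/4$ in both states, and
\[
\PP[E^c\mid O_j=z]\le\frac{16s}{\gamma T}\le\frac\gamma4 .
\]
If $\lambda_j=0$, this holds because $E^c$ has probability zero.

Condition on $E$ and $O_j=z$. Under $x'$, the result of probing $v$ in the
second sweep equals $z(v_0)$, because $\phi_j(v,x',z)=0$. Under $x$, we have
$\mu_j(v,x)\ne\mu_j(v_0,x)$, so the result differs from $z(v_0)$ exactly when
the mode is responsive. There are two cases.
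\begin{itemize}
\item If $\mu_j(\cdot,x)$ is not constant on $S$, then neither is $z$, since a
responsive mode produces it. The mode is then certainly responsive.
\item If $\mu_j(\cdot,x)$ equals a constant $c$ on $S$, then the current mode
$q$ has affected the history and $O_j$ only through $\kappa_q(c)$. Its law is
thus $\rho_j$ conditioned on $\kappa_q(c)=z(v_0)$. This event contains a
responsive mode of probability at least $\gamma$.
\end{itemize}
Therefore, given $O_j=z$, the result differs from $z(v_0)$ with probability at
least $3\gamma/4$ under $x$ and at most $\gamma/4$ under $x'$. The squared
distance is at least $\gamma(\sqrt3-1)^2/8\ge\gamma^2/64$, which proves the
claim.

Let $\Sigma$ be the set of $o$ for which $A(o)$ contains an action that
separates $x,x'$. Let $\sigma=\sum_{o\in\Sigma}\min\{P_x(o),P_{x'}(o)\}$. The
claim gives $\dH^2(P_x,P_{x'})\ge\gamma^2\sigma/64$. Since $\sigma\le1$, we
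get $\sigma\le8\,\dH(P_x,P_{x'})/\gamma$. Finally,
\[
\bar P(\Sigma)\le\sigma+\dTV(\bar P,P_x)+\dTV(\bar P,P_{x'}).
\]
Averaging over $x,x'\sim p$ and using the convexity of $\dTV$ gives
$\EE[G(A,O)]\le8\delta/\gamma+2\sqrt2\,\delta\le11\,\delta/\gamma$.
\end{proof}

\subsection{Performance Guarantees}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Let $\pi^*$ be a deterministic optimal policy with $k$ actions. Imagine
running it from scratch during the first $k$ steps of the round, with the true
state, the true modes and fresh noise. Call this the \emph{true run}. The
round starts at a fixed time, and the modes are stationary and unaffected by
the actions. Hence the true run has unconditional expected reward $\OPT_k$. It
suffices to bound its expected reward given the history $\psi$ by
$F(\psi)+2000\,\delta/\gamma+2g$.

\emph{Step 1: Imitating the sensors from the table.} Put
$a_{j,t}=Y_{j,t}(v_0)$, and let $b_{j,t}$ indicate that $q_{j,t}$ is
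responsive. The true noise-free reading of action $v$ at time $t$ is
\begin{equation}\label{eq:true}
a_{j,t}\oplus b_{j,t}\,\phi_j(v,x,Y_{j,t}).
\end{equation}
We replace the two unknown factors by quantities that do not involve $x$.

Let $\bar\phi_j(v,z)$ be a majority value of $\phi_j(v,x,z)$ for $x\sim p$.
Next, consider the hypothesis that $\mu_j(\cdot,x)$ equals $c_j$ throughout
$S$. By (P2), this hypothesis and $\psi$ determine a law for
$(a_{j,t},b_{j,t})_{t\le k}$. Under this law, $(a_{j,t})_t$ is itself a redraw
chain, and its next value is independent of $b_{j,1},\dots,b_{j,t}$ given
$a_{j,1},\dots,a_{j,t}$. So the conditional law of $(b_{j,t})_t$ given
$(a_{j,t})_t$ can be sampled one step at a time, using only current and past
values of $a_{j,t}$.

Let $(\hat b_{j,t})_t$ be such a sample, drawn independently for each $j$. Use
the value $0$ wherever the conditional law is undefined. Set $\beta_{j,t}=1$
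if the snapshot $Y_{j,t}$ is not constant, and $\beta_{j,t}=\hat b_{j,t}$
otherwise. The \emph{imitation} runs $\pi^*$ on the readings
\begin{equation}\label{eq:imitation}
a_{j,t}\oplus\beta_{j,t}\,\bar\phi_j(v,Y_{j,t}),
\end{equation}
with fresh noise added. It is a randomized function of $Y$ alone. Let
$v_1,\dots,v_k$ be its actions and $\hat d$ its decision. Define the events
\begin{align*}
B_1&:\ \phi_j(v_t,x,Y_{j,t})\ne\bar\phi_j(v_t,Y_{j,t})
\text{ for some $j,t$},\\
B_2&:\ \text{some $v_t$ clears a suspect of $x$}.
\end{align*}

\emph{Step 2: Coupling with the true run.} For every sensor with
$\mu_j(\cdot,x)=c_j$ throughout $S$, the true sequence $(b_{j,t})_t$ has the
law of $(\hat b_{j,t})_t$ given $(x,Y)$, by (P1) and (P2). We couple the two
sequences to be equal, and use the same noise in both runs.

Outside $B_1\cup B_2$, the readings \eqref{eq:true} and \eqref{eq:imitation}
then agree at every $v_t$. This is clear if $\phi_j=\bar\phi_j=0$, so let
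$\phi_j=\bar\phi_j=1$. If the snapshot is not constant, then
$b_{j,t}=1=\beta_{j,t}$. If it is constant, then $\phi_j=1$ implies that
$\mu_j(\cdot,x)$ is constant on $S$ and takes the other value at $v_t$.
Outside $B_2$, this constant is $c_j$, so
$b_{j,t}=\hat b_{j,t}=\beta_{j,t}$. By induction on $t$, the two runs
coincide. The reward of the true run is therefore at most
\begin{equation}\label{eq:bound}
\min\{1,\ f(x,\hat d)+\mathbf 1_{B_1\cup B_2}\}.
\end{equation}

Now let $\PP_0$ denote the experiment in which $Y$ and $O$ are generated by a
state $x''\sim p$, with its own mode process, independently of $x\sim p$. By
Lemma~\ref{lem:table} and convexity, this changes the law of $(x,Y)$ by at
most $48\,\delta/\gamma$ in total variation. Under $\PP_0$, the decision
$\hat d$ is independent of $x$. Hence the expectation of \eqref{eq:bound} in
the original experiment is at most
\begin{equation}\label{eq:three}
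F(\psi)+\PP_0[B_1]+\PP_0[B_2]+48\,\delta/\gamma .
\end{equation}

\emph{Step 3: Bounding the two events.} Under $\PP_0$, the actions
$v_1,\dots,v_k$ are independent of $x$. The greedy guarantee gives
\[
\PP_0[B_2]\le\max_{|A''|\le k}G'(A'')\le2g .
\]

To bound $B_1$, draw another independent state $x'\sim p$. On $B_1$, take the
first time $t$, and then the first sensor $j$, that witness the event. This
choice does not use $x'$, nor any redraw after time $t$, nor the noise in the
sweeps. With conditional probability at least $1/2$, the state $x'$ takes the
majority value, so that
\begin{equation}\label{eq:differ}
\phi_j(v_t,x,Y_{j,t})\ne\phi_j(v_t,x',Y_{j,t}).
\end{equation}

If $j$ is fast, then \eqref{eq:differ} implies that $\mu_j(\cdot,x)$ and
$\mu_j(\cdot,x')$ differ on $S\cup\{v_t\}$. So $v_t$ separates $x,x'$.

If $j$ is slow, then independently of $x'$, with conditional probability at
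least $(1-1/T)^{2T}\ge1/8$, sensor $j$ has no redraw or misfire between time
$t$ and the end of the first sweep. In that case $O_j=Y_{j,t}$. So $v_t$
separates $x,x'$, provided that $Y_{j,t}$ fits both states. This proviso can
fail only if $L_x(Y)=0$ or $L_{x'}(Y)=0$. By Lemma~\ref{lem:table}, that has
probability at most $96\,\delta/\gamma$.

The pair $(x,x')$ is independent of $(O,v_1,\dots,v_k)$. The greedy guarantee
and Lemma~\ref{lem:sep} now give
\begin{align*}
\tfrac1{16}\PP_0[B_1]
&\le\EE_0[G(\{v_1,\dots,v_k\},O)]+96\,\delta/\gamma\\
&\le2\,\EE[G(A,O)]+96\,\delta/\gamma\le118\,\delta/\gamma .
\end{align*}
Since $16\cdot118+48<2000$, the result follows from \eqref{eq:three}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:total}]
By Jensen's inequality and the triangle inequality,
\[
\delta_i^2\le4\,\EE_{x\sim p}[\dH^2(P_x,\bar P)]
\le2\,\EE_{x\sim p}[\mathrm{KL}(P_x\|\bar P)].
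\]
The last expectation is the information that round $i$ gives about $x$, given
$\psi_i$. By the chain rule, these quantities have expected sum at most
$\ln|\X|$.

Let $\Phi_i$ be the number of suspects of the true state at the start of round
$i$. It never increases. It decreases whenever $A'$ clears a suspect, and $A'$
is determined by $\psi_i$. So $g_i\le\EE[\Phi_i-\Phi_{i+1}\mid\psi_i]$, and
$\sum_i\EE[g_i]\le\EE[\Phi_1]$.

The number $\Phi_1$ counts the sensors at which $\mu_j(v_0,x)$ and
$\mu_j(v_0,\hat x)$ differ. Suppose that $x$ and $x'$ differ in this way at
$n$ sensors. At each of them, the laws of the first reading are at total
variation distance at least $\gamma$, so $1-\dH^2\le\sqrt{1-\gamma^2}$. The
Bhattacharyya bound gives $\PP[\hat x=x'\mid x]\le e^{-\gamma^2n/2}$. Hence
$\PP[\Phi_1\ge t]\le\min\{1,|\X|e^{-\gamma^2t/2}\}$ for all $t\ge0$.
Integrating gives $\EE[\Phi_1]\le2(1+\ln|\X|)/\gamma^2$.
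\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Further readings cannot reduce the expected reward of a Bayes decision, so
$\EE[F(\psi_i)]\le f_{avg}(\pi)$. Average Proposition~\ref{prop:round} over
the rounds, and apply Proposition~\ref{prop:total} and the Cauchy--Schwarz
inequality. In the adjusted model, $\OPT_k-f_{avg}(\pi)$ is then at most
\[
\frac{2000}{\gamma}\sqrt{\frac{2\ln|\X|}{R}}
+\frac{4(1+\ln|\X|)}{\gamma^2R}\le\frac\epsilon2 .
\]
The original and adjusted models can be coupled to agree for $\ell\ge k$
steps, except with probability $m\ell\xi=\epsilon/4$. So each of $\OPT_k$ and
$f_{avg}(\pi)$ changes by at most $\epsilon/4$, which proves the guarantee. On
a history that is impossible in the model, the policy may act arbitrarily.

The number of actions is $\ell=O(R^2kr/\gamma^2)$, which is the stated bound.
By (P1), the posterior is computed exactly with one four-state filter for each
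pair of a state and a sensor. The greedy steps concern coverage functions on
at most $|\X|^2$ weighted points. The running time is therefore polynomial.
\end{proof}

\section{Proofs for Common-Cause Faults}\label{app:negative}

We reduce from set cover. An instance consists of a universe $U$, a family
$\V$ of subsets and an integer $n$. For every constant $B$, it is NP-hard to
distinguish YES instances, in which $n$ sets cover $U$, from NO instances, in
which no $Bn$ sets cover $U$ \cite{bellare1993,dinur2014}. Taking disjoint
copies preserves this gap, so we may assume that $|U|\le n^2$ and that $n$
exceeds any given constant. Put $h=\lceil2\log_2n\rceil$ and $w=2^h$, so that
$|U|\le n^2\le w\le2n^2$.

In both reductions, $x\in\{0,1\}$ and the actions are the sets in $\V$. There
are three kinds of sensors.
\begin{itemize}
\item The \emph{state sensor} has correct reading $x$.
\item A \emph{test sensor} of $v\in\V$ has correct reading $1$ exactly when
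$v$ is applied. It \emph{fires} when it reads $1$.
\item \emph{Display sensors} have correct reading $0$ and are always stuck.
Their stuck values show a chosen part of the joint mode.
\end{itemize}
In NO instances, it suffices to consider deterministic policies.

\subsection{Redraw Chains}

\begin{proof}[Proof of Theorem~\ref{thm:redraw}]
Fix an even $B\ge16/\eta$, and put $\chi=w^{-B/2}$ and $k=w^{B/2+3}$. Each set
has one test sensor. A joint mode consists of a displayed \emph{tag}, uniform
among $w^B$ values, and an independent hidden part.
\begin{itemize}
\item With probability $\chi$, the hidden part is $*$. The state sensor is
then healthy, and all test sensors are stuck at $0$.
\item Otherwise, it is a uniform pair $(u,a)\in U\times\{0,1\}$. The state
sensor is then stuck at $a$. The test sensor of $v$ is healthy if $u\in v$,
and stuck at $0$ otherwise.
\end{itemize}
Choose a rational rate $\lambda$ with $1/(2w)\le(1-\lambda)^n\le1/w$. Then
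$\lambda\ge1/(2n)$. The instance has polynomial size.

\emph{YES instances.} Cycle through the $n$ sets of a cover. Once the tag is
constant and no test sensor fires for $n$ consecutive steps, output the
reading of the state sensor. If no redraw has repeated the current tag, the
hidden part must then be $*$ and the output is correct. A repetition within
$k$ steps has probability at most $kw^{-B}=o(1)$.

Divide time into blocks of $n$ steps. A block begins with a redraw to $*$, and
has no other redraw, with probability at least
$\lambda\chi/(2w)\ge\chi/(4nw)$. These events are independent, and the
expected number of them within $k$ steps is $\Omega(w)$. So the policy
succeeds with probability $1-o(1)$.

\emph{NO instances.} Consider a policy with $\ell=w^{B-2}\ge k^{2-\eta}$
actions. Reveal to it all redraw times and tags, which are independent of $x$.
The redraws divide time into \emph{lifetimes}. Some lifetime has more than
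$Bn$ steps with probability at most $\ell(1-\lambda)^{Bn}\le w^{-2}$.
Condition on revealed data for which this does not happen.

Fix a lifetime and the readings before it. A transcript of the lifetime in
which a test sensor fires has the same probability under both states. Only two
other transcripts are possible, one for each reading $a$ of the state sensor.
Along each of them at most $Bn$ sets are applied, and these miss some $u$. So
each has probability at least $(1-\chi)/(2|U|)\ge1/(4w)$ under both states,
and its two probabilities differ by $\chi$.

The chi-squared divergence of the lifetime, and hence its Kullback--Leibler
divergence, is thus at most $8w\chi^2$. By the chain rule, the total
divergence is at most $8\ell w\chi^2=8/w$. Pinsker's inequality shows that the
success probability is $1/2+o(1)$.
\end{proof}

\subsection{Reversible Chains}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
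Fix an integer $a$ with $\eta(2a+1)\ge4$, and put
\begin{gather*}
B=2^{2a+5},\quad M=w^a,\quad D=M(h+1),\\
k=w^{2a+1},\quad \lambda=2h/(Bn).
\end{gather*}

\emph{Construction.} The graph has \emph{junctions} $(i,\sigma)$ for
$0\le i\le M$ and \emph{signs} $\sigma\in\{0,1\}$. For all $i<M$, all signs
$\sigma,\sigma'$ and all $u\in U$, it has a path from $(i,\sigma)$ to
$(i+1,\sigma')$, labeled $u$, with $h$ new interior vertices. At each step,
the walk moves to a uniform neighbor with probability $\lambda\le1/2$, and
otherwise stays. It starts from its stationary distribution.

Give junction $(i,\sigma)$ the \emph{position} $i(h+1)$, and number the
interior vertices of each path accordingly. The position performs a lazy
simple random walk on $\{0,\dots,D\}$, reflected at the ends. A
\emph{crossing} is a stay inside a path that enters at one end and leaves at
the other.

Each set $v$ has two test sensors, $(v,0)$ and $(v,1)$. The modes are as
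follows.
\begin{itemize}
\item The position is displayed in unary. At position $0$, the sign is also
displayed.
\item Inside the path $(\sigma,\sigma',u)$, the test sensor
$(v,\sigma\oplus\sigma')$ is healthy for every $v\ni u$.
\item The state sensor is healthy at $(M,0)$ and inverted at $(M,1)$.
\end{itemize}
In all other cases, the test sensors and the state sensor are stuck at $0$.
Thus the policy sees the sign at position $0$, and sees $x\oplus\sigma$ at
position $D$. Inside a path, it sees $\sigma\oplus\sigma'$ exactly when it
applies a set that contains $u$. The instance has polynomial size.

\emph{YES instances.} Cycle through a cover. Every crossing that lasts at
least $n$ steps reveals $\sigma\oplus\sigma'$. A shorter crossing requires $h$
moves within $n$ consecutive transitions. The probability that this happens
within $k$ steps is at most
\[
k\binom nh\lambda^h\le k\,(2e/B)^h\le1/w .
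\]
The expected time to reach position $0$ and then position $D$ is at most
$2D^2/\lambda=o(k)$. So, with probability $1-o(1)$, the policy reads the sign
at $0$, tracks it through every crossing until it reaches $D$, and recovers
$x$.

\emph{NO instances.} Consider a policy with $\ell\le2^{k^{1/2-\eta}}$ actions,
and extend it arbitrarily to later times. By the choice of $a$, we have
$\ell\le2^{w^{a-3}}$. Call a crossing \emph{hidden} if no set applied during
it contains its label $u$.

Suppose that the walk is at a junction, and condition on the whole past. Fix a
direction in which the walk can move. With probability at least $1/(2w)$, its
next $h+1$ moves are all in that direction. The time spent inside the path
then has mean $h/\lambda=Bn/2$, so it is at most $Bn$ with probability at
least $1/2$.

Condition also on these moves and their times. The label $u$ is still uniform.
Until a test sensor fires, the readings do not depend on $u$, so the policy
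follows a fixed sequence of at most $Bn$ sets. These sets miss some element,
so no sensor fires with probability at least $1/w$. Altogether, the walk makes
a hidden crossing in the chosen direction with conditional probability at
least $1/(4w^2)$.

Start from any time at which the position is $0$ or $D$. Apply this bound at
the first visit to each of the $M$ junction positions before the opposite end.
The walk reaches the opposite end without a hidden crossing with probability
at most $\exp(-M/(4w^2))$. Let $\mathcal G$ be the event that, within the
first $\ell$ steps, every passage from one end to the other contains a hidden
crossing. A union bound over the starting times gives
\[
\PP[\mathcal G^c]\le\ell\exp(-w^{a-2}/4)=o(1).
\]

On $\mathcal G$, cut the trajectory into pieces at its completed hidden
crossings. No piece visits both position $0$ and position $D$. Now make the
following changes.
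\begin{itemize}
\item Replace $x$ by $1-x$.
\item In every piece that visits $D$, complement all signs, including both end
signs of each path visited.
\item In each hidden crossing, change the end signs to match the two adjacent
pieces.
\end{itemize}
Positions and labels are unchanged, so the new trajectory has the same
probability. The signs seen at $0$, the values $x\oplus\sigma$ seen at $D$,
and all revealed values $\sigma\oplus\sigma'$ are unchanged. By induction on
time, the policy takes the same actions and receives the same readings.

This map is therefore a probability-preserving involution of $\mathcal G$ that
changes the state but not the decision. The success probability is at most
$\PP[\mathcal G]/2+\PP[\mathcal G^c]=1/2+o(1)$.
\end{proof}

\begin{rem}[Regular Marginals]\label{rem:marginals}
In the last construction, start in the random walk with probability $1/2$.
Otherwise, start in one of four absorbing joint modes, in which all sensors
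are healthy (probability $0.2$), inverted ($0.1$), stuck at $0$ ($0.1$) or
stuck at $1$ ($0.1$). The chain remains stationary and reversible. Every
marginal mode distribution now satisfies the two numerical conditions of
Definition~\ref{def:regular} with $\gamma=0.1$. The first reading of the
display and test sensors identifies which of the five cases holds. Each
optimal value $\OPT$ thus becomes $0.4+\OPT/2$, and the thresholds $0.99$ and
$0.51$ become $0.895$ and $0.655$.
\end{rem}

\end{document}
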